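# Stochastic gradient descent with random predictable learning rates: dependence of the limit on the clock and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dereich, Jentzen, and Riekert studied stochastic gradient descent (SGD) with learning rates $\gamma_n$ that are random, predictable, non-increasing, vanishing, and non-summable. For coercive problems they proved convergence to the minimizer when time is measured by $\sum_k\gamma_k$. We ask whether the limit depends on this choice of clock. We show that it does, and that their clock is the critical member of the family $\sum_k\gamma_k^\alpha$. Consider a Morse objective function with Gaussian gradient noise. For $\alpha<1$, which includes the iteration count, every point of the space is the limit in probability of SGD for some such learning rates. For $\alpha=1$, every critical point of index at most one is a possible limit, and every possible limit is a critical point of index at most two. For $\alpha>1$, SGD approaches the local minimizers whenever the clock diverges, however slowly the learning rates decay. For quadratic problems with bounded data we determine exactly which limits at deterministic times are possible under the constraint $\limsup_n\gamma_n\log n\le\kappa$.

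## 1 Introduction

With persistent gradient noise, stochastic gradient descent (SGD) does not converge unless its learning rates tend to zero (cf. [6]). In practice the learning rate is therefore lowered during training, often at times that depend on the run. To analyze such a rule, Dereich, Jentzen, and Riekert [7, Section 4] developed a convergence theory for random predictable learning rates $\gamma_n$ that requires no decay rate. Their conclusions concern the iterate $\Theta_{N_t}$ at the first step $N_t$ with $\gamma_1+\dots+\gamma_{N_t}\ge t$, and not the $n$-th iterate $\Theta_n$.

This work asks whether *the limit of SGD depends on the clock with which it is observed*. The answer is yes, already for the quadratic problem of [7]. For example, with data uniform on $[0,1]$, one and the same SGD process can satisfy $\Theta_{N_t}\to 1/2$ and $\Theta_n\to 9/10$ in probability. We compare a scale of clocks and find a phase transition exactly at the clock of [7].

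We first explain the objects in the two main theorems. The data $X_n$, $n\in\mathbb N$, are i.i.d. random vectors in $\mathbb R^d$ on a filtered probability space $(\Omega,\mathcal F,(\mathbb F_n)_{n\ge0},\mathbb P)$. Each $X_n$ is $\mathbb F_n$-measurable and independent of $\mathbb F_{n-1}$. Learning rates $\gamma_n\colon\Omega\to(0,1]$ are called *admissible* if each $\gamma_n$ is $\mathbb F_{n-1}$-measurable and, almost surely,
$$\gamma_{n+1}\le\gamma_n\ \text{ for all }n,\qquad \gamma_n\to0,\qquad \textstyle\sum_n\gamma_n=\infty .$$
For $\alpha\ge0$ we define the clock and its passage times by
$$T^\alpha_n=\sum_{k=1}^n(\gamma_k)^\alpha,\qquad N^\alpha_t=\inf\{n\ge0: T^\alpha_n\ge t\}.$$
Thus $N^0_n=n$, and $N_t=N^1_t$ is the time used in [7]. We also write $T_n=T_n^1$. Admissible learning rates are *$\alpha$-admissible* if $T_n^\alpha\to\infty$ a.s., which is automatic for $\alpha\le1$. Finally, $\mathcal L_\alpha$ is the set of all $z\in\mathbb R^d$ such that, for some $\alpha$-admissible learning rates, $\Theta_{N^\alpha_t}\to z$ in probability as $t\to\infty$. The Euclidean norm is denoted by $|\cdot|$.

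**Theorem 1.1 (Limits of SGD for non-convex problems).** *Let $f\in C^\infty(\mathbb R^d,\mathbb R)$ have a bounded Hessian that is invertible at every critical point, and assume $\liminf_{|\theta|\to\infty}|\theta|^{-2}\langle\theta,\nabla f(\theta)\rangle>0$. Let $\mathcal C_k$ be the set of critical points of index $k$, that is, with exactly $k$ negative Hessian eigenvalues. Let the $X_n$ be standard normal, let $\Theta_0\in\mathbb R^d$, and let*
$$\Theta_n=\Theta_{n-1}-\gamma_n\bigl(\nabla f(\Theta_{n-1})-X_n\bigr).\tag{1.1}$$
*Then*

1. *for $0\le\alpha<1$ we have $\mathcal L_\alpha=\mathbb R^d$,*
2. *we have $\mathcal C_0\cup\mathcal C_1\subseteq\mathcal L_1\subseteq\mathcal C_0\cup\mathcal C_1\cup\mathcal C_2$, with $\mathcal L_1=\mathcal C_0\cup\mathcal C_1$ if $d\le2$, and*
3. *for $\alpha>1$ we have $\mathcal L_\alpha=\mathcal C_0$, and $\operatorname{dist}(\Theta_{N^\alpha_t},\mathcal C_0)\to0$ in probability for all $\alpha$-admissible learning rates.*

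If $f$ has at least two local minimizers, then $\mathcal C_1\neq\emptyset$ by Morse theory. In that case the $\alpha$-clock guarantees convergence to the local minimizers if and only if $\alpha>1$. If $f$ has only one critical point, it does so if and only if $\alpha\ge1$ (see Corollary 3.3). We do not decide whether a critical point of index two can belong to $\mathcal L_1$ when $d\ge3$.

The second theorem treats the loss $\frac12|\theta-x|^2$ with bounded data, which is the problem of [7] up to normalization. It determines how large the learning rates must be to produce a given limit.

**Theorem 1.2 (Limits of SGD for quadratic problems).** *Let $X_1$ be bounded, let $\mathcal K$ be the closed convex hull of its support, let $\Theta_0\in\mathbb R^d$, and let $\Theta_n=(1-\gamma_n)\Theta_{n-1}+\gamma_nX_n$. Put*
$$\Lambda(\xi)=\log\mathbb E\bigl[e^{\langle\xi,X_1\rangle}\bigr],\qquad\Psi(\xi)=\int_0^1\frac{\Lambda(s\xi)}{s}\,ds,\qquad I(z)=\sup_{\xi\in\mathbb R^d}\bigl(\langle\xi,z\rangle-\Psi(\xi)\bigr).$$
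*Then*

1. *for $\alpha\ge1$ and all $\alpha$-admissible learning rates, $\Theta_{N_t^\alpha}\to\mathbb E[X_1]$ in probability,*
2. *for every $z\in\mathcal K$ there are admissible learning rates such that $\limsup_n\gamma_n\log n\le I(z)$ a.s. and $\Theta_{N^\alpha_t}\to z$ in probability for all $\alpha\in[0,1)$, and*
3. *for all admissible learning rates, almost surely every accumulation point $z$ of $(\Theta_n)$ lies in $\mathcal K$ and satisfies $I(z)\le\limsup_n\gamma_n\log n$.*

So for $\kappa\in[0,\infty]$, the points to which $\Theta_n$ can converge in probability under the constraint $\limsup_n\gamma_n\log n\le\kappa$ form exactly the set $\{z\in\mathcal K:I(z)\le\kappa\}$. The function $I$ is finite in the interior of $\mathcal K$. Hence wrong limits already occur with $\gamma_n=O(1/\log n)$.

The learning rates we construct are functions of the past iterates alone, but they are adversarial and involve very long time scales. They show what admissibility does and does not imply. We make no negative claim about the particular test loss rule of [7].

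We now relate these results to the literature. The case $\alpha=1$ of Theorem 1.2(1) is due to [7], and $T_n$ is the usual time scale of the ODE method [3, 14]. The closest other work is by Gangopadhyay and Maulik [10]. They prove convergence in probability at deterministic times for random step sizes, assuming that noise sums over both forward and backward windows are negligible. They point out that the backward condition does not follow from the forward one. Theorem 1.2 shows that without it the conclusion itself can fail, even for predictable monotone steps and bounded i.i.d. noise.

Almost sure convergence under $\gamma_n\log n\to0$ is classical [3, 14]. Theorem 1.2(3) is a large deviation bound of the type found in [9, 13], and the new point is that it is attained by convergence in probability. That convergence in probability is fragile under random indices, and that optional stopping can select atypical values, goes back at least to [1, 18].

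The saddle avoidance theorems in [11, 15, 16, 17] show, for deterministic learning rates with decay conditions, that trajectories almost surely do not converge to a saddle point. Theorem 1.1(3) allows random learning rates with arbitrarily slow decay, and Theorem 1.1(2) shows that its clock cannot be replaced by the usual one. For constant learning rates, concentration near minimizers is studied in [2, 4]. The logarithmic time spent near a saddle, which is behind the difference between $\alpha=1$ and $\alpha>1$, is known from [12] (see also [8]). The distance to the stable manifold is a standard tool in this area (cf. [3, 16]).

Section 2 collects a priori estimates. Section 3 proves the convergence results for $\alpha\ge1$. Section 4 constructs learning rates with prescribed limits for $\alpha\le1$, and Section 5 excludes limits for $\alpha=1$. Section 6 treats quadratic problems. In Section 7 we assemble the two theorems.

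## 2 Setting and a priori estimates

This section fixes a setting that covers both theorems and records three standard facts.

**Framework 2.1 (SGD with additive noise).** Let $f$, $\Theta_0$, and the recursion (1.1) be as in Theorem 1.1, but assume only that $X_1$ is centered and has finite moments of all orders. We say that **(D)** holds if $X_1$ has an everywhere positive Lebesgue density. Put $g=-\nabla f$, let $L$ be a Lipschitz constant of $g$, and let $(\varphi_s)_{s\in\mathbb R}$ be the flow of $g$. Define
$$P_\lambda u(\theta)=\mathbb E\bigl[u\bigl(\theta+\lambda(g(\theta)+X_1)\bigr)\bigr].$$
The Markov chain with this transition operator is called the *$\lambda$-chain*.

Framework 2.1 is in force from now on. Open balls are written $B_r(z)$. The positive constants $c,C$ may change from line to line and never depend on $\lambda$, $\theta$, or the time indices.

For large $|\theta|$ we have $|g(\theta)|\ge c|\theta|$ and $c|\theta|^2\le f(\theta)\le C|\theta|^2$. In particular, there are finitely many critical points. If $F$ is smooth with bounded Hessian and $\langle\nabla F,g\rangle\le-|g|^2$, for instance $F=f$, then Taylor's formula gives for small $\lambda$
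$$P_\lambda F\le F-\tfrac\lambda2|g|^2+C\lambda^2.\tag{2.1}$$

### 2.1 Recurrence and comparison with the gradient flow

**Lemma 2.2 (Recurrence).** *Assume (D). For all sufficiently small $\lambda$, the $\lambda$-chain started at any point a.s. visits any given open ball infinitely often.*

*Proof of Lemma 2.2.* By (2.1), $P_\lambda f\le f-\lambda$ outside a compact set. Since $f$ is bounded below, the chain returns to this set infinitely often. The probability of stepping from $\theta$ into the ball is positive and lower semicontinuous in $\theta$, so it is bounded away from zero on the compact set. The conditional Borel–Cantelli lemma gives the claim. ∎

**Lemma 2.3 (Comparison with the flow).** *For each $H>0$ there is $C_H$ such that, for all predictable non-increasing learning rates in $(0,1]$ and all finite stopping times $\sigma$,*
$$\mathbb E\Bigl[\sup_{n\ge\sigma,\ T_n-T_\sigma\le H}|\Theta_n-\varphi_{T_n-T_\sigma}(\Theta_\sigma)|^2\Bigm|\mathbb F_\sigma\Bigr]\le C_H\gamma_{\sigma+1}(1+|\Theta_\sigma|^2).$$

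*Proof of Lemma 2.3.* Put $e_n=\Theta_n-\varphi_{T_n-T_\sigma}(\Theta_\sigma)$. We have $|g(\varphi_s\theta)|\le Ce^{Ls}(1+|\theta|)$ for $s\ge0$. Subtracting the integral equation of the flow from the recursion therefore gives, for $T_n-T_\sigma\le H$,
$$|e_n|\le L\sum_{k=\sigma+1}^n\gamma_k|e_{k-1}|+\Bigl|\sum_{k=\sigma+1}^n\gamma_kX_k\Bigr|+C'_H\gamma_{\sigma+1}(1+|\Theta_\sigma|).$$
The event $\{k>\sigma,\ T_k-T_\sigma\le H\}$ belongs to $\mathbb F_{k-1}$. By Doob's inequality, the supremum of the middle term has conditional second moment at most $4H\gamma_{\sigma+1}\mathbb E|X_1|^2$. Now apply the discrete Gronwall inequality. ∎

### 2.2 Local coordinates near saddle points

Let $z\in\mathcal C_k$ with $k\ge1$. Choose orthonormal coordinates $(\theta_+,\theta_-)\in\mathbb R^k\times\mathbb R^{d-k}$ centered at $z$ in which $Dg(z)=\operatorname{diag}(A_+,A_-)$, where $A_+$ is positive definite and $A_-$ is negative definite. The stable manifold theorem [19, Chapter 9] provides a smooth $h$ with $h(0)=0$ and $Dh(0)=0$ such that $g$ is tangent to the graph $\theta_+=h(\theta_-)$ near $z$. After a cutoff, $h$ is globally defined, compactly supported, and $1$-Lipschitz. Put
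$$S(\theta)=\theta_+-h(\theta_-),\qquad W=\{S=0\}.$$
Every $\theta$ is within distance $|S(\theta)|$ of $W$. For $k=d$ we have $S(\theta)=\theta-z$.

**Lemma 2.4 (Local dynamics).** *For all sufficiently small $R$, the closed ball $\overline B_{3R}(z)$ contains no other critical point, and on this ball:*

1. *$DS\,g=AS$ for a smooth matrix function $A$ with $\langle v,Av\rangle\ge c|v|^2$;*
2. *$\langle y-z,g(y)\rangle\le-c|y-z|^2$ for $y\in W$.*

*In particular, for such $y$ the forward orbit $\varphi_sy$ stays in $W$ and $|\varphi_sy-z|$ decreases to zero.*

*Proof of Lemma 2.4.* The function $DS\,g$ vanishes on $W$ near $z$. Integrating its $\theta_+$-derivative along the segment from $(h(\theta_-),\theta_-)$ to $\theta$ gives the factorization, with $A(z)=A_+$. Item 2 holds because $W$ is tangent at $z$ to $\{\theta_+=0\}$ and $A_-$ is negative definite. ∎

## 3 Convergence analysis for slow clocks

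The aim of this section is Corollary 3.3, which gives convergence to the local minimizers for all $\alpha$-admissible learning rates. Lemma 3.4 then shows that each local minimizer occurs as a limit.

### 3.1 A Lyapunov criterion

The idea is to discount a Lyapunov function by the contraction that is still to come before the clock reaches $t$. For $\alpha\ge1$, lowering the learning rate can only increase this remaining contraction. For $\alpha>1$ this stays true if the contraction rate loses a logarithm.

**Proposition 3.1 (Lyapunov criterion).** *Let $\alpha\ge1$ and $\beta\in\{0,1\}$ with $(\alpha,\beta)\ne(1,1)$. For small $\lambda>0$ let $V_\lambda(\theta)$ be continuous in $(\lambda,\theta)$ and non-decreasing in $\lambda$, with $0\le V_\lambda(\theta)\le C(1+|\theta|^2)$ and*
$$P_\lambda V_\lambda\le\bigl(1-c\lambda|\log\lambda|^{-\beta}\bigr)V_\lambda+C\lambda^2.\tag{3.1}$$
*Then $\inf_\lambda V_\lambda(\Theta_{N^\alpha_t})\to0$ in probability for all $\alpha$-admissible learning rates.*

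*Proof of Proposition 3.1.* We may assume $c\le1$. Choose $\bar\gamma\le1/4$ such that on $(0,\bar\gamma]$ the hypotheses hold and $\rho(\lambda)=c\lambda^{1-\alpha}|\log\lambda|^{-\beta}$ is non-increasing. Fix $m\ge1$, and let $\mathcal E=\{\gamma_m\le\bar\gamma\}$, $t>m$, and $N=N_t^\alpha$. Then $N>m$. On $\mathcal E$ define for $n\ge m$
$$w_n=\exp\bigl(-\rho(\gamma_n)(t-T_n^\alpha)\bigr),\qquad Z_n=w_nV_{\gamma_n}(\Theta_n).$$
The weights $w_n$ are predictable. For $n>m$, on $\mathcal E\cap\{N\ge n\}$ we have $t>T^\alpha_{n-1}$. So (3.1) and the monotonicity of $\gamma$, $\rho$, and $V$ give
$$\mathbb E[Z_n|\mathbb F_{n-1}]\le e^{-\rho(\gamma_n)(t-T^\alpha_{n-1})}V_{\gamma_n}(\Theta_{n-1})+C\gamma_n^2w_n\le Z_{n-1}+C\gamma_n^2w_n .$$
Since $w_N\ge1$, Fatou's lemma yields
$$\mathbb E\bigl[1_{\mathcal E}V_{\gamma_N}(\Theta_N)\bigr]\le Ce^{-\rho(\bar\gamma)(t-m)}\bigl(1+\mathbb E|\Theta_m|^2\bigr)+C\,\mathbb E\Bigl[1_{\mathcal E}\sum_{n=m+1}^N\gamma_n^2w_n\Bigr].\tag{3.2}$$
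The first term tends to zero as $t\to\infty$.

Split the sum according to the levels $2^{-j-1}<\gamma_n\le2^{-j}$, $j\ge2$. The indices in $(m,N]$ of level $j$ form an interval. If it is non-empty, let $n^*$ be its last element. Since $t>T^\alpha_{n^*-1}$, we have $w_{n^*}\le e$, and for $n<n^*$ in the interval
$$\rho(\gamma_n)(t-T^\alpha_n)\ge\frac{c\,2^{j(\alpha-1)}}{j+1}\,(n^*-1-n)\,2^{-(j+1)\alpha}.$$
By a geometric series, level $j$ contributes at most $Cj2^{-j}$, uniformly in $t$ and $\omega$. Its contribution also tends to zero a.s. as $t\to\infty$, because only finitely many $n$ have level $j$ and each $w_n$ tends to zero. By dominated convergence the right side of (3.2) tends to zero. Finally, $\mathbb P(\mathcal E)\to1$ as $m\to\infty$. ∎

### 3.2 Lyapunov functions in the presence of saddle points

Near a saddle we measure the distance to $W$ in units of $\sqrt\lambda$. Lowering the learning rate increases this distance, which gives the monotonicity that Proposition 3.1 needs.

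**Proposition 3.2 (A monotone family of Lyapunov functions).** *Assume that $\Sigma=\operatorname{Cov}(X_1)$ is positive definite. Then there are functions $V_\lambda\ge c\operatorname{dist}(\cdot,\mathcal C_0)^2$ with the properties required in Proposition 3.1 for $\beta=1$.*

*Proof of Proposition 3.2.* We first bring all local minima to the same height. Add a constant so that $f\ge1$. For $y\in\mathcal C_0$ let $U_y$ be the component of $\{f<f(y)+2\varepsilon\}$ containing $y$. For small $\varepsilon$ these sets are disjoint and bounded, and $f-f(y)\ge c|\cdot-y|^2$ on $U_y$. Take a smooth non-increasing $\psi$ with $\psi(0)=1$ and $\psi=0$ on $[\varepsilon,\infty)$, and put
$$F=f-\sum_{y\in\mathcal C_0}f(y)\,\psi\bigl(f-f(y)\bigr)1_{U_y}.$$
Then $F$ is smooth, has bounded Hessian, and is bounded above and below by positive multiples of $\operatorname{dist}(\cdot,\mathcal C_0)^2$. It satisfies $\langle\nabla F,g\rangle\le-|g|^2$, and hence (2.1).

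Now let $z$ be a critical point of positive index. Put $M=\Sigma+gg^\top$ and
$$\mathcal A_\lambda u=\langle g,\nabla u\rangle+\tfrac\lambda2\operatorname{tr}(M\nabla^2u),\qquad q=K\lambda+|S|^2,$$
with $K\ge1$ to be chosen. By Lemma 2.4, for small $R$ we have on $B_{2R}(z)$ that $|S|\le1$ and
$$\mathcal A_\lambda q=2\langle S,AS\rangle+\lambda\operatorname{tr}(DS\,M\,DS^\top)+O(\lambda|S|)\ge2c_1|S|^2+c_1\lambda ,$$
where $c_1>0$ does not depend on $K$. Since $\lambda/q\le1/K$, a large fixed $K$ gives
$$\mathcal A_\lambda\log q=\frac{\mathcal A_\lambda q}{q}-\frac{\lambda\langle\nabla q,M\nabla q\rangle}{2q^2}\ge\frac{2c_1|S|^2+c_1\lambda-C|S|^2/K}{q}\ge\frac{c_1}K.\tag{3.3}$$
Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $B_R(z)$ and supported in $B_{2R}(z)$. Define
$$u_{z,\lambda}=\chi\cdot\Bigl(1-\frac{\log(1+|S|^2/(K\lambda))}{\log(1+1/(K\lambda))}\Bigr)\in[0,1].$$
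For $a\in[0,1]$ the function $x\mapsto\log(1-a+ae^x)$ is convex and vanishes at zero, so its quotient by $x>0$ is non-decreasing. Taking $a=|S|^2$ and $x=\log(1+1/(K\lambda))$ shows that $u_{z,\lambda}$ is non-decreasing in $\lambda$.

Write $u=u_{z,\lambda}$. Its derivatives of order $i\le3$ are $O(\lambda^{-i/2})$. Hence $P_\lambda u\le u+\lambda\mathcal A_\lambda u+C\lambda^{3/2}$ on $B_{3R}(z)$. By (3.3) and the product rule, $\mathcal A_\lambda u\le-c/|\log\lambda|$ on $B_R(z)$, and $\mathcal A_\lambda u\le C$ on $B_{3R}(z)\setminus B_R(z)$, where $|g|\ge c$. Outside $B_{3R}(z)$ we have
$$P_\lambda u\le\mathbb P\bigl(\lambda|g+X_1|\ge R\bigr)\le C\lambda^2(1+|g|^2).$$
Altogether, for small $\lambda$ and on all of $\mathbb R^d$,
$$P_\lambda u\le u-\frac{c\lambda}{|\log\lambda|}1_{B_R(z)}+C\lambda|g|^2+C\lambda^2.$$

Let $V_\lambda=K'F+\sum_zu_{z,\lambda}$, where $z$ runs over the critical points of positive index. For large $K'$, (2.1) gives
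$$P_\lambda V_\lambda\le V_\lambda-\lambda|g|^2-\frac{c\lambda}{|\log\lambda|}\sum_z1_{B_R(z)}+C\lambda^2.$$
The minima are non-degenerate and $|g|$ grows linearly, so $V_\lambda\le C\bigl(|g|^2+\sum_z1_{B_R(z)}\bigr)$. This proves (3.1) with $\beta=1$. ∎

**Corollary 3.3 (Convergence to the local minimizers).** *Assume either that $\alpha>1$ and (D) holds, or that $\alpha\ge1$ and $f$ has only one critical point. Then $\operatorname{dist}(\Theta_{N^\alpha_t},\mathcal C_0)\to0$ in probability for all $\alpha$-admissible learning rates.*

*Proof of Corollary 3.3.* In the first case combine Propositions 3.1 and 3.2. In the second case $c\operatorname{dist}(\cdot,\mathcal C_0)^2\le f-\min f\le C|g|^2$. By (2.1), Proposition 3.1 then applies to $V_\lambda=f-\min f$ with $\beta=0$. ∎

### 3.3 Local minimizers as limits

**Lemma 3.4 (Selection of a local minimizer).** *Assume (D), and let $z\in\mathcal C_0$ and $\alpha\ge1$. Then $\Theta_n\to z$ a.s. for some $\alpha$-admissible learning rates.*

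*Proof of Lemma 3.4.* Take an integer $p\ge\alpha$ and put $U(\theta)=|\theta-z|^{2p}$. On a small ball $B_R(z)$, Taylor's formula and Young's inequality give for small $\lambda$
$$P_\lambda U\le(1-2c\lambda)U+C\lambda^2|\theta-z|^{2p-2}+C\lambda^{2p}\le(1-c\lambda)U+C_1\lambda^{p+1}.$$
Put $b_k=C_1\sum_{i\ge k}i^{-(p+1)/\alpha}$. We use the learning rate $k^{-1/\alpha}$, where the counter $k$ starts at a large $k_0$ with $b_{k_0}\le R^{2p}/4$. The counter rests until the process enters $B_{R/2}(z)$. It then increases by one after each step until the process leaves $B_R(z)$, rests again, and so on.

Each resting phase ends by Lemma 2.2. In a running phase, $U(\Theta_n)+b_k$ is a non-negative supermartingale with initial value at most $R^{2p}/2$. By the maximal inequality, the phase ends with conditional probability at most $1/2$. So a.s. some running phase lasts forever, and the learning rates are $\alpha$-admissible. In that phase the supermartingale converges and its compensator is finite. Thus $U(\Theta_n)$ converges and $\sum_n\gamma_nU(\Theta_{n-1})<\infty$, which forces $U(\Theta_n)\to0$. ∎

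## 4 Learning rates with a prescribed limit

In this section we construct the wrong limits, in Corollary 4.3 and Proposition 4.5. We wait for a rare visit near the target $z$ and then lower the learning rate so that the process stays there for a long time. Since the learning rates are not summable, the process eventually leaves, and the wait for the next visit is typically far longer than the stay.

The waiting periods are therefore long, and we have to make their location unpredictable. We let the length of the stay grow very fast with the random time of the visit. The waiting periods belonging to different possible visit times then occupy disjoint windows of the clock, and no fixed $t$ is likely to lie in a window that is used.

### 4.1 Switching schemes

A *switching scheme* with target $z$ has deterministic parameters: rates $1\ge\lambda_0>\lambda_1>\dots\to0$, radii $r_m\to0$, integers $n_m>m$, and integers $1\le v_0<v_1<\dots$. Put $\tau_0=0$ and start with the learning rate $\lambda_0$. If $\tau_j=m$, the learning rate is lowered to $\lambda_m$, at the latest for step $n_m$. It is then kept at $\lambda_m$ up to and including step
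$$\tau_{j+1}=\inf\{n\ge n_m:|\Theta_n-z|<r_m\}.$$
The lowering is immediate in Subsection 4.2 and gradual in Subsection 4.3. Let $\mathcal T=\{\tau_0,\tau_1,\dots\}$, and for $m\in\mathcal T$ let $m^+$ be the next element of $\mathcal T$. We require that all $\tau_j$ are a.s. finite and that for all $m$
$$\sup_n\mathbb P(m\in\mathcal T,\ m^+=n)\le2^{-m},\qquad\mathbb P(m\in\mathcal T,\ m^+>v_m)\le2^{-m}.\tag{4.1}$$

The parameters can be chosen by induction on $m$, because the event $\{m\in\mathcal T\}$ and the process up to time $m^+$ involve only parameters of index at most $m$.

Under (D), the requirements can be met for any sufficiently small $\lambda_m$ and any $n_m$. First choose $r_m\le\lambda_m$ with $\sup_y\mathbb P(|y+\lambda_mX_1|<r_m)\le2^{-m}$. Conditioning on $\mathbb F_{n-1}$ gives the first bound in (4.1). By Lemma 2.2, $m^+$ is finite, so a large $v_m$ gives the second bound. Thus, under (D), we may take $\lambda_m$ as small and then $n_m$ as large as we wish in terms of $v_{m-1}$.

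**Lemma 4.1 (Disjoint windows).** *Consider a switching scheme with admissible learning rates, and let $\alpha\in[0,1]$. Assume, with $\sup\emptyset=0$, that almost surely*
$$\lim_{j\to\infty}\ \sup\bigl\{|\Theta_n-z|:n>\tau_j,\ T^\alpha_{n-1}<v_{\tau_j-1}\bigr\}=0.\tag{4.2}$$
*Then $\Theta_{N_t^\alpha}\to z$ in probability.*

*Proof of Lemma 4.1.* For $n\ge1$ we have $\mathbb P(n\in\mathcal T)=\sum_{m<n}\mathbb P(m\in\mathcal T,m^+=n)$. For fixed $m$, the summand is at most $2^{-m}$ and is summable in $n$. Dominated convergence gives
$$\lim_{n\to\infty}\mathbb P(n\in\mathcal T)=0.\tag{4.3}$$
By (4.1) and the Borel–Cantelli lemma, a.s. $\tau_{j+1}\le v_{\tau_j}$ for all large $j$.

For $t>v_0$ let $m(t)$ be the deterministic index with $v_{m(t)-1}<t\le v_{m(t)}$. Let $N=N^\alpha_t$, and let $j$ be the random index with $\tau_j<N\le\tau_{j+1}$. Since $N\ge t$, we have $j\to\infty$ as $t\to\infty$. For large $t$ it follows that $t\le N\le v_{\tau_j}$, and hence $\tau_j\ge m(t)$. If $m(t)\notin\mathcal T$, then even $\tau_j-1\ge m(t)$, so that
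$$T^\alpha_{N-1}<t\le v_{\tau_j-1}.$$
By (4.2), $|\Theta_N-z|1_{\{m(t)\notin\mathcal T\}}\to0$ a.s. Together with (4.3) this proves the claim. ∎

### 4.2 Arbitrary limits for fast clocks

For $\alpha<1$ a very small learning rate lets the clock advance while the process barely moves.

**Proposition 4.2 (Freezing).** *Consider a switching scheme with $\gamma_n=\lambda_{\tau_j}$ for $\tau_j<n\le\tau_{j+1}$. Assume for all $m\ge1$ that*
$$\lambda_m\le(2mv_{m-1})^{-m},\qquad n_m\ge m+v_{m-1}\lambda_m^{-m}.\tag{4.4}$$
*Then the learning rates are $\alpha$-admissible for every $\alpha\ge0$, and $\Theta_{N^\alpha_t}\to z$ in probability for every $\alpha\in[0,1)$.*

*Proof of Proposition 4.2.* The learning rates are predictable, non-increasing, and tend to zero. If $\tau_j=m\ge\max\{1,\alpha\}$, then $T^\alpha_{n_m}-T^\alpha_m\ge v_{m-1}\ge1$. So all clocks diverge.

Let $\alpha<1$, and let $m=\tau_j$ be so large that $\alpha\le1-1/m$. If $n>m$ and $T^\alpha_{n-1}<v_{m-1}$, then $n\le n_m$ and $(n-1-m)\lambda_m^\alpha<v_{m-1}$. Therefore
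$$T_n-T_m\le v_{m-1}\lambda_m^{1/m}+\lambda_m\le1/m.$$
Let $\varepsilon_j$ be the supremum in Lemma 2.3 for $\sigma=\tau_j$ and $H=1$. The points $\Theta_{\tau_j}$ are uniformly bounded and $\tau_j\ge j$, so $\mathbb E[\varepsilon_j]\le C2^{-j}$. Hence $\varepsilon_j\to0$ a.s. Since also $\Theta_{\tau_j}\to z$ and the flow is continuous, (4.2) holds. Now apply Lemma 4.1. ∎

Under (D), condition (4.4) can be arranged for every target. This gives the following consequence.

**Corollary 4.3 (Every point is a limit).** *Assume (D). Then $\mathcal L_\alpha=\mathbb R^d$ for all $\alpha\in[0,1)$.*

### 4.3 Saddle points as limits for the critical clock

For $\alpha=1$ freezing is impossible, because the process follows the flow at unit speed. It can instead be placed extremely close to the stable manifold of a saddle. If the index is one, then $S(\Theta_n)$ is locally almost a one-dimensional random walk and soon crosses zero. We halve the learning rate and repeat. The failure probabilities of these rounds are summable, so any precision can be reached during a single visit.

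**Lemma 4.4 (One round).** *Assume (D), let $z\in\mathcal C_1$, and let $R$ be as in Lemma 2.4. Let $\lambda$ be small, put $K=\lfloor\lambda^{-2/3}\rfloor$, and start the $\lambda$-chain at $\theta\in B_R(z)$ with $|S(\theta)|\le\lambda^{3/4}$. Then, with probability at least $1-C\lambda^{1/20}$,*
$$\max_{0\le n\le K}|\Theta_n-\theta|\le\lambda^{1/4}\qquad\text{and}\qquad\min_{0\le n\le K}|S(\Theta_n)|\le(\lambda/2)^{3/4}.$$

*Proof of Lemma 4.4.* Lemma 2.3 gives $\mathbb E\max_{n\le K}|\Theta_n-\theta|^2\le C\lambda+C(K\lambda)^2\le C\lambda^{2/3}$. So the first inequality fails with probability at most $C\lambda^{1/6}$.

Put $Y_n=S(\Theta_n)$ and $\eta=\lambda^{7/10}$. If $Y_0=0$ there is nothing more to prove, and otherwise we may assume $Y_0>0$ by changing the sign of $S$. Let $\zeta$ be the minimum of $K$ and the first $n$ with $Y_n\notin(0,\eta)$ or $|\Theta_n-\theta|>\lambda^{1/4}$. The first two derivatives of $S$ are bounded, $|\nabla S|\ge1$, and $\operatorname{Cov}(X_1)$ is positive definite. By Lemma 2.4, the increments $\Delta_n=Y_n-Y_{n-1}$ therefore satisfy on $\{n\le\zeta\}$
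$$\bigl|\mathbb E[\Delta_n|\mathbb F_{n-1}]\bigr|\le C\lambda\eta,\qquad\mathbb E[\Delta_n^2|\mathbb F_{n-1}]\ge c\lambda^2,\qquad\mathbb E[|\Delta_n|^3|\mathbb F_{n-1}]\le C\lambda^3.$$
Put $\Delta^*=\max_{n\le\zeta}|\Delta_n|$. Then $\mathbb E[(\Delta^*)^3]\le C\lambda^{7/3}$ and $-\Delta^*\le Y_\zeta\le\eta+\Delta^*$. Optional stopping for $Y^2$ and for $Y$ gives
$$(c\lambda^2-C\lambda\eta^2)\,\mathbb E[\zeta]\le\mathbb E[Y_\zeta^2]\le C\eta^2,$$
$$\eta\,\mathbb P(Y_\zeta\ge\eta)\le\mathbb E[Y_\zeta]+\mathbb E[\Delta^*]\le\lambda^{3/4}+CK\lambda\eta+C\lambda^{7/9}.$$
Since $\lambda\eta^2=o(\lambda^2)$, these bounds and Markov's inequality yield
$$\mathbb P(\zeta=K)\le C\lambda^{1/15},\qquad\mathbb P(Y_\zeta\ge\eta)\le C\lambda^{1/20},\qquad\mathbb P\bigl(\Delta^*>(\lambda/2)^{3/4}\bigr)\le C\lambda^{1/12}.$$
Outside the four exceptional events we have $-(\lambda/2)^{3/4}\le Y_\zeta\le0$. ∎

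**Proposition 4.5 (Convergence to a saddle point).** *Assume (D) and let $z\in\mathcal C_1$. Then there are admissible learning rates with $\Theta_{N_t^\alpha}\to z$ in probability for all $\alpha\in[0,1]$.*

*Proof of Proposition 4.5.* We use a switching scheme with $r_m\le\lambda_m$ in which all $\lambda_m$ are powers of $1/2$. Take $\lambda_0\le1/16$ small enough for Lemmas 2.2 and 4.4, and such that $9\lambda_0^{1/4}<R$. For $m\ge1$ put $H_m=v_{m-1}+1$, and choose $\lambda_m$ and $n_m$ with
$$C_{H_m}\lambda_m+e^{LH_m}\lambda_m^{3/4}\le2^{-m},\qquad n_m\ge m+(v_{m-1}+2)/\lambda_m.\tag{4.5}$$

Suppose that $\tau_{j-1}=l$ and $\tau_j=m$. From time $m$ on we run rounds with the learning rates $\lambda=\lambda_l,\lambda_l/2,\dots,2\lambda_m$. The round with rate $\lambda$ ends as soon as $|S(\Theta_n)|\le(\lambda/2)^{3/4}$, possibly at once, and at the latest after $\lfloor\lambda^{-2/3}\rfloor$ steps. Let $\sigma_j\le m+2/\lambda_m$ be the time at which the last round ends. Afterwards we use $\lambda_m$. Since $T_{n_m}-T_{\sigma_j}\ge v_{m-1}\ge1$, the learning rates are admissible.

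At time $m$ we have $|S(\Theta_m)|\le2r_l\le\lambda_l^{3/4}$. Let $\mathcal E_j\in\mathbb F_{\sigma_j}$ be the event
$$\max_{m\le n\le\sigma_j}|\Theta_n-z|\le8\lambda_l^{1/4}\qquad\text{and}\qquad|S(\Theta_{\sigma_j})|\le\lambda_m^{3/4}.$$
Apply Lemma 4.4 to the successive rounds. Using $1+\sum_{i\ge0}2^{-i/4}<8$ and $l\ge j-1$, we obtain $\mathbb P(\mathcal E_j^c)\le C\lambda_{j-1}^{1/20}$. This is summable, so a.s. $\mathcal E_j$ occurs for all large $j$.

On $\mathcal E_j$ choose $y\in W$ with $|y-\Theta_{\sigma_j}|\le\lambda_m^{3/4}$. By Lemma 2.4 and (4.5), for $0\le s\le H_m$,
$$|\varphi_s(\Theta_{\sigma_j})-z|\le e^{LH_m}\lambda_m^{3/4}+|y-z|\le2^{-m}+9\lambda_l^{1/4}.$$
On $\{\tau_j=m\}$ let $\varepsilon_j$ be the supremum in Lemma 2.3 for $\sigma=\sigma_j$ and $H=H_m$. By (4.5), $\mathbb E[\varepsilon_j1_{\mathcal E_j}]\le C2^{-j}$, so $\varepsilon_j\to0$ a.s. For $\alpha\le1$, every $n>\sigma_j$ with $T^\alpha_{n-1}<v_{m-1}$ satisfies $T_n-T_{\sigma_j}\le H_m$. Thus (4.2) holds, and Lemma 4.1 applies. ∎

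## 5 Excluded limits for the critical clock

This section proves the upper bounds on $\mathcal L_1$. The main result is Proposition 5.3, which is the only place where normality of the noise is used.

### 5.1 Two necessary conditions

**Lemma 5.1 (Limits are critical).** *Every $z\in\mathcal L_1$ is a critical point of $f$.*

*Proof of Lemma 5.1.* Fix $s>0$ and apply Lemma 2.3 with $\sigma=N_t$ and $H=s+1$. As $t\to\infty$, we have $\gamma_{N_t+1}(1+|\Theta_{N_t}|^2)\to0$ in probability and $T_{N_{t+s}}-T_{N_t}\to s$ a.s. Hence $\Theta_{N_{t+s}}\to\varphi_s(z)$ in probability. So $\varphi_s(z)=z$ for all $s>0$. ∎

**Lemma 5.2 (Exclusion by a singular Lyapunov function).** *Assume (D) and let $z$ be a critical point. Let $u\colon\mathbb R^d\to(-\infty,\infty]$ be measurable and a.e. finite, with $u(\theta)\ge-C\log(2+|\theta|)$. Assume for all small $\lambda$ and all $\theta$ that*
$$P_\lambda u(\theta)\le u(\theta)+\lambda\bigl(-c+C|\theta-z|\bigr).\tag{5.1}$$
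*Then $z\notin\mathcal L_1$.*

*Proof of Lemma 5.2.* After adding a constant, $U=u+f$ is non-negative. Put $\delta(\theta)=\min\{1,|\theta-z|\}$. The function $C|\theta-z|-|g(\theta)|^2/2$ is bounded above. So (2.1) and (5.1) give constants $\bar\gamma,c',C'>0$ with
$$P_\lambda U\le U+\lambda(-c'+C'\delta)\qquad\text{for }\lambda\le\bar\gamma.$$

Suppose that $\Theta_{N_t}\to z$ in probability. For $t>0$ we have $\{N_t=n\}\in\mathbb F_{n-1}$, so $X_{N_t}$ has the law of $X_1$. The bound
$$|\Theta_{N_t}-z|\ge(1-L\gamma_{N_t})|\Theta_{N_t-1}-z|-\gamma_{N_t}|X_{N_t}|$$
then shows that $\Theta_{N_t-1}\to z$ in probability as well.

For $m\ge1$ the variable $\Theta_m$ has a density. Hence there are $m$ and $K$ such that $\mathcal E=\{\gamma_m\le\bar\gamma,\ U(\Theta_m)\le K\}$ has positive probability. Sum the drift inequality on $\mathcal E$ from $m+1$ to $N_t$, where $t>m$. Since $U\ge0$ and $T_{N_t}\le t+1$, we obtain
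$$c'(t-m)\,\mathbb P(\mathcal E)\le K+C'\,\mathbb E\sum_{n\le N_t}\gamma_n\delta(\Theta_{n-1})\le K+C'+C'\int_0^t\mathbb E[\delta(\Theta_{N_s-1})]\,ds.$$
The right side is $o(t)$, which is a contradiction. ∎

### 5.2 Newtonian potentials of stable manifolds

Brownian motion does not hit smooth sets of codimension at least two. This suggests taking for $u$ the logarithm of a Newtonian potential that is infinite on the stable manifold. The whole stable manifold has to be used, since the learning rates could steer the process towards it far away from $z$.

**Proposition 5.3 (Critical points of higher index are not limits).** *Let $X_1$ be standard normal and let $z\in\mathcal C_k$, where $k\ge3$ or $k=d=2$. Then $z\notin\mathcal L_1$.*

*Proof of Proposition 5.3.* We verify the hypotheses of Lemma 5.2. First let $k=d\ge2$ and put $u(\theta)=-\log|\theta-z|$. This function is superharmonic, so for $\theta\ne z$ and small $\lambda$
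$$P_\lambda u(\theta)\le u(\theta+\lambda g(\theta))\le u(\theta)-\log\Bigl(1+\lambda\frac{\langle\theta-z,g(\theta)\rangle}{|\theta-z|^2}\Bigr).$$
The quotient is at least $c$ near $z$ and at least $-L$ everywhere. This gives (5.1).

Now let $3\le k<d$. With $R$ from Lemma 2.4, let $\mu_0$ be the surface measure on $W_0=W\cap\overline B_R(z)$. Put $b=dL+1$, $G(x)=|x|^{2-d}$, and
$$\mu=\int_0^\infty e^{-bs}(\varphi_{-s})_*\mu_0\,ds,\qquad p(\theta)=\int G(\theta-y)\,\mu(dy),\qquad u=\log p.$$
The measure $\mu$ is finite and non-zero. Thus $p$ is a.e. finite and $p(\theta)\ge c(1+|\theta|)^{2-d}$. It remains to prove (5.1).

*Step 1: Reduction to the flow.* Put $G_\lambda(x)=\mathbb E[G(x+\lambda X_1)]$. By Newton's theorem, $G_\lambda(x)=\mathbb E[\max\{|x|,\lambda|X_1|\}^{2-d}]\le G(x)$. The same formula gives
$$|\nabla G_1(x)|=(d-2)|x|^{1-d}\,\mathbb P(|X_1|\le|x|)\le CG_1(x).$$
By scaling, $\log G_\lambda$ is $C/\lambda$-Lipschitz. Also $|\theta+\lambda g(\theta)-\varphi_\lambda\theta|\le C\lambda^2|\theta-z|$. Hence $P_\lambda p(\theta)\le e^{C\lambda|\theta-z|}p(\varphi_\lambda\theta)$, and Jensen's inequality gives
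$$P_\lambda u(\theta)\le u(\varphi_\lambda\theta)+C\lambda|\theta-z|.\tag{5.2}$$

*Step 2: A global bound.* We have $G(\varphi_\lambda\theta-y)\le e^{dL\lambda}G(\theta-\varphi_{-\lambda}y)$ and $(\varphi_{-\lambda})_*\mu\le e^{b\lambda}\mu$. Therefore
$$u(\varphi_\lambda\theta)\le u(\theta)+C\lambda.\tag{5.3}$$

*Step 3: The measure near $z$.* The measure $\mu$ is carried by $\bigcup_{s\ge0}\varphi_{-s}(W_0)$. A point of this set outside $W_0$ first enters $W_0$ through $W\cap\partial B_R(z)$, by Lemma 2.4(1). The minimum of $f$ on $W\cap\partial B_R(z)$ exceeds $f(z)$, and $f$ decreases along the flow. So the part of $\mu$ outside $W_0$ stays away from $z$.

The set $W_0$ is forward invariant. Let $J_s\le e^{dLs}$ be the Jacobian of $\varphi_s$ restricted to it. On $W_0$ we then have $\mu=\varrho\mu_0$ with $\varrho=\int_0^\infty e^{-bs}J_s\,ds$. This density is continuous and positive. Since $J_s(z)=e^{s\operatorname{tr}A_-}$,
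$$b-1/\varrho(z)=\operatorname{tr}A_-.\tag{5.4}$$
Moreover, $p=\infty$ on $W$ near $z$, because $|w|^{2-d}$ is not locally integrable on $\mathbb R^{d-k}$.

*Step 4: Negative drift near $z$.* Let $\theta\notin W$ be close to $z$. Integrating the $s$-derivative of $e^{-bs}G(\theta-\varphi_{-s}y)$ against $ds\,\mu_0(dy)$ gives
$$\int\langle g(y),\nabla G(\theta-y)\rangle\,\mu(dy)=bp(\theta)-\int G(\theta-y)\,\mu_0(dy).$$
With the probability measure $\nu_\theta(dy)=G(\theta-y)\mu(dy)/p(\theta)$, it follows that
$$\langle g,\nabla u\rangle(\theta)=\int\Bigl[b-\frac{1_{W_0}(y)}{\varrho(y)}-(d-2)\frac{\langle g(\theta)-g(y),\theta-y\rangle}{|\theta-y|^2}\Bigr]\nu_\theta(dy).\tag{5.5}$$
The integrand is bounded.

Let $\theta\to z$ along a sequence outside $W$ such that $S(\theta)/\delta$ converges to a unit vector $\omega$, where $\delta=|S(\theta)|$. Parametrize $y\in W_0$ by $y_-=\theta_-+\delta w$. For fixed $w\in\mathbb R^{d-k}$ we have $(\theta-y)/\delta\to(\omega,-w)$. Since $h$ is $1$-Lipschitz, also
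$$|\theta-y|/\delta\ge\max\{|w|,1-|w|\}\ge(1+|w|)/3.$$
As $k\ge3$, the function $(1+|w|)^{2-d}$ is integrable on $\mathbb R^{d-k}$. Thus $W_0$ contributes an amount of order $\delta^{2-k}\to\infty$ to $p(\theta)$, while the remaining part of $\mu$ contributes a bounded amount. By (5.4) and dominated convergence, (5.5) tends to
$$\operatorname{tr}A_--(d-2)\int\frac{\langle\omega,A_+\omega\rangle+\langle w,A_-w\rangle}{1+|w|^2}\,\nu(dw),$$
where $\nu$ is the probability measure proportional to $(1+|w|^2)^{1-d/2}dw$. Integration by parts gives the first of the following identities, and its trace gives the second:
$$(d-2)\int\frac{ww^\top}{1+|w|^2}\,\nu(dw)=\mathrm{Id},\qquad(d-2)\int\frac{\nu(dw)}{1+|w|^2}=k-2.$$
So the limit equals $-(k-2)\langle\omega,A_+\omega\rangle$.

By compactness of the unit sphere, $\langle g,\nabla u\rangle\le-c$ on $B_r(z)\setminus W$ for some $r>0$. By Lemma 2.4(1), an orbit starting outside $W$ does not meet $W$ while it stays in this ball. For $\theta\in B_{r/2}(z)$ and small $\lambda$ we conclude that $u(\varphi_\lambda\theta)\le u(\theta)-c\lambda$, where the right side is infinite if $\theta\in W$. Together with (5.2) and (5.3), this proves (5.1). ∎

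## 6 Sharp thresholds for quadratic optimization problems

In this section $f(\theta)=|\theta|^2/2$, the data are bounded and centered, and the notation of Theorem 1.2 is used. Let $R$ bound $|\Theta_0|$ and $|X_1|$, and hence all $|\Theta_n|$. The function $\Lambda$ is convex and non-negative with $\Lambda(0)=0$, so it is non-decreasing along rays from the origin. Also $\Psi(\xi)=\int_0^\infty\Lambda(e^{-s}\xi)\,ds$ is finite and differentiable.

### 6.1 Bounds for accumulation points

**Proposition 6.1 (Necessary size of the learning rates).** *For admissible learning rates, almost surely every accumulation point $z$ of $(\Theta_n)$ satisfies $z\in\mathcal K$ and $I(z)\le\limsup_n\gamma_n\log n$.*

*Proof of Proposition 6.1.* By convexity, $\operatorname{dist}(\Theta_n,\mathcal K)\le(1-\gamma_n)\operatorname{dist}(\Theta_{n-1},\mathcal K)$. This gives the first claim.

Fix $\xi\in\mathbb Q^d$ and positive rationals $\delta$, $H$, and $\kappa<\kappa'$. For $t\in\delta\mathbb N$ with $t>H+1$, put $b_t=\kappa/\log(t-H)$ and
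$$M_t=\sum_ka_kX_k,\qquad a_k=\gamma_ke^{-(t-T_{k-1})}1_{\{t-H<T_k\le t,\ \gamma_k\le b_t\}}.$$
The coefficients $a_k$ are predictable. Convexity of $\Lambda$ and its monotonicity along rays give
$$\sum_k\Lambda(a_k\xi/b_t)\le\frac1{b_t}\sum_{k:\,T_k\le t}\gamma_k\Lambda\bigl(e^{-(t-T_{k-1})}\xi\bigr)\le\frac{\Psi(\xi)}{b_t}.$$
Markov's inequality for the associated exponential martingale yields
$$\mathbb P\bigl(\langle\xi,M_t\rangle>\Psi(\xi)+\kappa'\bigr)\le e^{-\kappa'/b_t}=(t-H)^{-\kappa'/\kappa}.$$
This is summable over $t\in\delta\mathbb N$. Hence $\limsup_t\langle\xi,M_t\rangle\le\Psi(\xi)+\kappa'$ a.s.

Now work on the event $\{\limsup_n\gamma_n\log n<\kappa\}$. Since $k\ge T_k$, the restriction $\gamma_k\le b_t$ is void for large $t$. Let $n(t)$ be the last index with $T_{n(t)}\le t$, and expand the recursion from $n(t-H)$ to $n(t)$. The coefficient of $X_k$ is
$$\gamma_k\prod_{k<i\le n(t)}(1-\gamma_i)=(1+o(1))\,a_k,$$
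uniformly in $k$, and the coefficient of $\Theta_{n(t-H)}$ tends to $e^{-H}$. Therefore $\limsup_t|\Theta_{n(t)}-M_t|\le Re^{-H}$. If $t-\delta<T_n\le t$, then $|\Theta_n-\Theta_{n(t)}|\le2R\delta$. We conclude that
$$\limsup_n\,\langle\xi,\Theta_n\rangle\le\Psi(\xi)+\kappa'+R|\xi|(e^{-H}+2\delta).$$
Let $H\to\infty$, $\delta\to0$, and $\kappa'\downarrow\kappa$. Since $\Psi$ is continuous, every accumulation point satisfies $I(z)\le\kappa$ on this event. As $\kappa$ was an arbitrary positive rational, the second claim follows. ∎

### 6.2 Large deviations of the invariant measures and attainability

The $\lambda$-chain has as invariant measure the law of $\chi_\lambda=\lambda\sum_{k\ge0}(1-\lambda)^kX_{k+1}$ (cf. [7, Sections 5 and 6]). We use the Gärtner–Ellis theorem [5, Theorem 2.3.6] in the following form. If $\lambda\log\mathbb E[e^{\langle\xi,\chi_\lambda\rangle/\lambda}]$ converges for all $\xi$ to a finite differentiable function, then the large deviation lower bound for open sets holds with its Legendre transform as rate function.

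**Lemma 6.2 (Tails of the invariant measures).** *For every open set $O$ that meets $\mathcal K$,*
$$\liminf_{\lambda\downarrow0}\lambda\log\mathbb P(\chi_\lambda\in O)\ge-\inf_OI>-\infty.$$

*Proof of Lemma 6.2.* The expression $\lambda\log\mathbb E[e^{\langle\xi,\chi_\lambda\rangle/\lambda}]=\lambda\sum_{k\ge0}\Lambda((1-\lambda)^k\xi)$ converges to $\Psi(\xi)$ as a Riemann sum. This proves the first inequality.

Let $B$ be a ball with $\mathbb P(X_1\in B)>0$, and put $y=\mathbb E[X_1|X_1\in B]$. Jensen's inequality gives $\Lambda(\xi)\ge\langle\xi,y\rangle+\log\mathbb P(X_1\in B)$. Since $\Lambda\ge0$, for $\varepsilon\in(0,1)$ we obtain
$$\Psi(\xi)\ge(1-\varepsilon)\langle\xi,y\rangle+\log(1/\varepsilon)\log\mathbb P(X_1\in B).$$
Thus $I((1-\varepsilon)y)<\infty$. The closure of the convex set $\{I<\infty\}$ therefore contains the support of $X_1$, and hence $\mathcal K$. ∎

**Proposition 6.3 (The threshold is attained).** *For every $z\in\mathcal K$ there are admissible learning rates with $\limsup_n\gamma_n\log n\le I(z)$ a.s. and $\Theta_{N^\alpha_t}\to z$ in probability for all $\alpha\in[0,1)$.*

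*Proof of Proposition 6.3.* For $z=0$ take $\gamma_n=1/n$ and use the law of large numbers. Let $z\ne0$. Put $r_m=2^{-m-1}|z|$ and $I_m=\inf_{B_{r_m/2}(z)}I$. Then $0\le I_m\le I(z)$, and $I_m$ is finite by Lemma 6.2. We build a switching scheme with immediate lowering. With $v_{-1}=1$, put
$$n_m=m+\lceil v_{m-1}\lambda_m^{-m-2}\rceil,\qquad v_m=\bigl\lfloor\exp\bigl((I_m+2^{1-m})/\lambda_m\bigr)\bigr\rfloor.$$
Given the earlier parameters, every sufficiently small $\lambda=\lambda_m$ gives $v_m>v_{m-1}$ and, if $m\ge1$, satisfies (4.4). We show that it also satisfies (4.1).

Start the $\lambda$-chain anywhere in $\overline B_R(0)$. After at least $\lambda^{-2}$ steps its second moment is at most $2R^2\lambda$. Every point of $B_{r_m}(z)$ has norm at least $|z|/2$. By Chebyshev's inequality, the first probability in (4.1) is at most $8R^2\lambda/|z|^2$.

Next, couple this chain with a stationary one by using the same data. After $\lceil\lambda^{-2}\rceil$ steps their distance is at most $2Re^{-1/\lambda}<r_m/2$. By Lemma 6.2, each block of $\lceil\lambda^{-2}\rceil$ steps therefore ends in $B_{r_m}(z)$ with conditional probability at least
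$$\exp\bigl(-(I_m+2^{-m})/\lambda\bigr).$$
In particular, $m^+$ is finite. The product of this probability and the number of blocks between $n_m$ and $v_m$ tends to infinity as $\lambda\downarrow0$. So the second probability in (4.1) tends to zero as well.

Proposition 4.2 now gives admissibility and convergence to $z$. By (4.1), a.s. $\tau_{j+1}\le v_{\tau_j}$ for all large $j$. For such $j$ and $m=\tau_j<n\le\tau_{j+1}$,
$$\gamma_n\log n\le\lambda_m\log v_m\le I(z)+2^{1-m}.$$
This proves the bound on the learning rates. ∎

## 7 Classification of the limits of SGD

We now combine the preceding sections.

*Proof of Theorem 1.1.* Standard normal data satisfy Framework 2.1 and (D). Item 1 is Corollary 4.3. In item 2, the first inclusion follows from Lemma 3.4 and Proposition 4.5. The second inclusion and the equality for $d\le2$ follow from Lemma 5.1 and Proposition 5.3. Item 3 follows from Corollary 3.3 and Lemma 3.4. ∎

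*Proof of Theorem 1.2.* Subtracting $\mathbb E[X_1]$ from the data and the iterates preserves the recursion and translates $\mathcal K$ and $I$. So we may assume that the data are centered. Item 1 is then the second case of Corollary 3.3, item 2 is Proposition 6.3, and item 3 is Proposition 6.1. ∎

## References

[1] F. J. Anscombe. Large-sample theory of sequential estimation. *Proc. Cambridge Philos. Soc.* 48, 1952.

[2] W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*, 2024.

[3] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, Springer, 1999.

[4] M. Benaïm and M. W. Hirsch. Stochastic approximation algorithms with constant step size whose average is cooperative. *Ann. Appl. Probab.* 9, 1999.

[5] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. 2nd ed., Springer, 1998.

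[6] S. Dereich, R. Graeber, and A. Jentzen. Non-convergence of Adam and other adaptive stochastic gradient descent optimization methods for non-vanishing learning rates. arXiv:2407.08100.

[7] S. Dereich, A. Jentzen, and A. Riekert. Learning rate adaptive stochastic gradient descent optimization methods: numerical simulations for deep learning methods for partial differential equations and convergence analyses. arXiv:2406.14340.

[8] D. Dudukalov, A. Logachov, V. Lotov, T. Prasolov, E. Prokopenko, and A. Tarasenko. Convergence, sticking and escape: stochastic dynamics near critical points in SGD. arXiv:2505.18535.

[9] P. Erdős and A. Rényi. On a new law of large numbers. *J. Analyse Math.* 23, 1970.

[10] U. Gangopadhyay and K. Maulik. Stochastic approximation with random step sizes and urn models with random replacement matrices having finite mean. *Ann. Appl. Probab.* 29, 2019. arXiv:1709.00467.

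[11] Y.-P. Hsieh, M. R. Karimi, A. Krause, and P. Mertikopoulos. Riemannian stochastic optimization methods avoid strict saddle points. arXiv:2311.02374.

[12] Y. Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. *Israel J. Math.* 40, 1981.

[13] H. J. Kushner. Asymptotic behavior of stochastic approximation and large deviations. *IEEE Trans. Automat. Control* 29, 1984.

[14] H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. 2nd ed., Springer, 2003.

[15] P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. arXiv:2006.11144.

[16] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18, 1990.

[17] O. Raimond and P. Tarrès. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978.

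[18] H. Robbins. Some aspects of the sequential design of experiments. *Bull. Amer. Math. Soc.* 58, 1952.

[19] G. Teschl. *Ordinary Differential Equations and Dynamical Systems*. American Mathematical Society, 2012.
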